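\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[font={small}]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CRP}{\mathrm{CRP}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Rejection-proof Kidney Exchange with Credits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hospital or country in a joint kidney exchange program can cancel some of the exchanges proposed to it and rematch its pairs internally. The \emph{rejection-proof} solutions of Blom, Smeulders and Spieksma give no agent a reason to do so, but may sacrifice a constant fraction of the transplants. We ask whether credits can remove this loss without subsidies and without fines. A credit counts like transplant value. It is attached to a proposed exchange or to an unmatched pair, and it lapses if the exchange is cancelled or the pair leaves the pool. The credits of a proposal sum to zero. We consider cycles of length at most $K$ with nonnegative values, and no chains. Suppose that the pairs are assigned to agents independently, and that no pair goes to any given agent with probability above $\delta$. We prove that on every compatibility graph, credits then achieve exact rejection-proofness at an expected relative loss of $O_K(\delta^{1/(7K)})$. Without credits, a factor $K/2$ can be lost even as $\delta\to0$. If credits must cancel within each exchange, every social optimum can still be made approximately rejection-proof in this model. For an arbitrary assignment to $m$ agents, splitting each cycle's value equally secures a fraction $1/\min\{m,K\}$ of the optimum. No credits guarantee more than $1/m$ if the usable cycles may be any prescribed list, of any length.
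\end{abstract}

\section{Introduction}
A kidney exchange program (KEP) serves \emph{pairs}, each consisting of a recipient and a willing but incompatible donor. It arranges the pairs in short cycles in which every donor gives to the next recipient. Hospitals and countries, here called \emph{agents}, find more cycles when they merge their pools in a \emph{collaboration}. Each agent remains responsible for its own recipients, however, and the plan that is best overall need not be best for them.

\citet{blom} point out that a collaboration cannot enforce its plan. An agent can keep the cycles it likes, withdraw from the others, and use the released pairs in cycles of its own. They call a solution \emph{rejection-proof} if no agent gains in this way, and show that finding a largest such solution is $\Sigma_2^p$-hard once 3-cycles are allowed. \citet{jansen} study the parameterized complexity of this problem. With 2-cycles only and unit values, some social optimum is rejection-proof \citep{carvalho}. With longer cycles transplants are lost, as Figure~\ref{fig:example} shows.

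\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node[circle,draw=red,thick] (u) at (-2,0) {$u$};
\node[circle,draw=red,thick] (v) at (0,0) {$v$};
\node[circle,draw=blue,thick] (a) at (2,0.8) {$1$};
\node[circle,draw=blue,thick] (b) at (2,-0.8) {$2$};
\draw[-latex] (u) edge[bend left=15] (v);
\draw[-latex] (v) edge[bend left=15] (u);
\draw[-latex,very thick] (v) -- (a);
\draw[-latex,very thick] (a) -- (b);
\draw[-latex,very thick] (b) -- (v);
\end{tikzpicture}
\caption{An example of \citet{ashlagi}. The red agent rejects the 3-cycle in favour of $(u,v)$. If one credit passes from blue to red when the 3-cycle is performed, both agents accept it.}
\label{fig:example}
\end{figure}

The figure also suggests a remedy. Credits, which an agent redeems for transplants in later matching runs, have been proposed to encourage participation and to share benefits fairly \citep{hajaj,agarwal,klimentova,benedek}. \citet{blom} remark that these systems do not deal with rejections, and suggest adding rejection-proofness to them. We ask about the opposite direction: \emph{can credits remove the cost of rejection-proofness?}

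Fines would do so trivially. An agent that must pay for all the value it destroys never rejects a social optimum. But the collaboration cannot tell a strategic withdrawal from a medical one, and a fine would put pressure on patients and donors. We therefore consider credits that simply lapse when the part of the plan to which they are attached falls through. We also require the credits of a plan to sum to zero.

If the linear relaxation of the KEP has an integral optimum, its dual prices provide such credits, as in the assignment game \citep{shapley}. In general it does not, and we show that credits can then fail. Our main result is that the loss nevertheless vanishes, uniformly over all compatibility graphs with a fixed cycle bound, when the pairs are divided independently at random over many agents. The proposals are exactly rejection-proof and exactly balanced for every realized division. Only their value is measured in expectation.

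The model of an arbitrary graph with random owners is due to \citet{blum}, whose work is the closest to ours. For unit values and a fixed number of equally likely agents, they show that \emph{individual rationality} costs only lower-order terms. There an agent accepts or refuses the plan as a whole, so its gains and losses on different cycles average out. An agent that rejects can choose cycle by cycle, and we show that without credits their conclusion is false for rejection-proofness. \citet{csaji} obtain core stability by adding altruistic donors, and need few of them in random graphs with a bounded number of groups. Approximate cores of large economies \citep{kovalenkov} likewise rely on players having many close substitutes. We assume nothing about the size, density or types of the graph. Instead we use a rounding theorem for hypergraph matchings \citep{rodl,kahn}, which applies because two given pairs rarely have the same owner.

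Section~\ref{sec:prelim} defines credits and random ownership, and shows the loss without credits. Section~\ref{sec:max} proves the main result. In Section~\ref{sec:local} we require the credits of each exchange to cancel, and show that under random ownership every social optimum can be made almost rejection-proof. Section~\ref{sec:equal} treats arbitrary ownership and determines the worst-case loss in terms of the number of agents, when the list of usable cycles is unrestricted. Section~\ref{sec:disc} is a discussion. The probabilistic tools and one lower bound are proved in the appendices.

\section{Preliminaries and Notation}\label{sec:prelim}
Let $G=(V,A)$ be a compatibility graph whose vertices are pairs, and let $\E$ be the set of usable cycles, or \emph{exchanges}. Each exchange has between $2$ and $K$ vertices, and we also write $e$ for the vertex set of $e\in\E$. There are no chains. The set $\P$ consists of $m$ agents, and their pools $V^i$ partition $V$. Agent $i$ is \emph{involved} in $e$ if $e\cap V^i\neq\emptyset$. An exchange is \emph{internal} if it involves one agent and \emph{shared} otherwise.

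Exchange $e$ has value $w_e\ge0$. This is the sum of its values $w^i_e\ge 0$ to the agents involved. We speak of \emph{unit values} if $w^i_e=|e\cap V^i|$. A \emph{solution} $X$ is a set of disjoint exchanges; it covers the vertices $V(X)$ and has value $w(X)$. For $U\subseteq V$, let $\beta(U)$ be the largest value of a solution with $V(X)\subseteq U$. We put $\OPT=\beta(V)$ and $w_{\max}=\max_e w_e$. For a vector $y$ on $V$ we write $y(U)=\sum_{v\in U}y_v$. \emph{All constants hidden in $O(\cdot)$ depend on $K$ only.}

\subsection{Credits}
The \emph{items} of a solution $X$ are its exchanges and its unmatched pairs. The latter are regarded as one-element sets of value $0$, so the items partition $V$.

\begin{definition}[Proposal]
A proposal $(X,p)$ consists of a solution $X$ and a real payoff $p^i_a$ for each item $a$ of $X$ and each agent $i$ involved in $a$. The difference $p^i_a-w^i_a$ is the credit of $i$ for $a$. The proposal is \emph{balanced} if all credits together sum to zero. It is \emph{local} if the credits of each single item sum to zero.
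\end{definition}

A credit, positive or negative, is booked only if its item stays intact. This means that the exchange is performed through the collaboration, or that the unmatched pair remains in the pool. The collaboration need not know why an item failed. A balanced proposal creates no net credit when it is accepted, and a local one creates none whatever happens.

A \emph{rejection strategy} of agent $i$ consists of a set $T$ of items involving $i$ and a solution $Y$ on the vertices of $V^i$ that lie in these items. The agent gives up $T$ and performs $Y$ on its own. Its largest possible gain is
\[
 g^i(X,p)=\max_{(T,Y)}\Big(w(Y)-\sum_{a\in T}p^i_a\Big)\ \ge\ 0 .
\]

\begin{definition}[Rejection-proof]
A proposal $(X,p)$ is rejection-proof if $g^i(X,p)=0$ for all $i\in\P$.
\end{definition}

When all credits are zero, this is the definition of \citet{blom}. Let $\CRP$ denote the largest value $w(X)$ of a balanced rejection-proof proposal. We will use four immediate facts.
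\begin{enumerate}[label=(F\arabic*)]
\item Raising payoffs preserves rejection-proofness.
\item $\CRP\ge\sum_i\beta(V^i)$, since each agent can be given an optimal internal solution and no credits.
\item Balanced rejection-proof proposals for disjoint groups of agents, each on the group's own pools, together form such a proposal.
\item In a rejection-proof proposal all payoffs are nonnegative, an internal exchange $e$ pays at least $w_e$, and the payoffs of agent $i$ total at least $\beta(V^i)$.
\end{enumerate}

\subsection{Random ownership}
In Sections~\ref{sec:max} and~\ref{sec:local}, the exchanges and their values $w_e$ are fixed first, and the pools are then drawn at random.

\begin{definition}[Dispersed ownership]
Ownership is $\delta$-dispersed if the owners of the pairs are independent and $\Pr[v\in V^i]\le\delta$ for all $v\in V$ and $i\in\P$.
\end{definition}

Uniform ownership is $(1/m)$-dispersed. The definition also allows the probabilities to depend on the pair, so agents may differ in size and in case mix. Dispersion alone does not make rejection-proofness cheap.

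\begin{proposition}\label{prop:nocredit}
For all $K\ge3$ and $m\ge2$ there is a graph with unit values on which, under uniform ownership, the best rejection-proof solution without credits has expected value at most $(2/K+K/m)\OPT$.
\end{proposition}
\begin{proof}
Take a $K$-cycle through a vertex $v$. Add $n$ vertices that each form a 2-cycle with $v$, where $(1-1/m)^n\le1/m$. Then $\OPT=K$. With probability at least $1-K/m$, the owner of $v$ has no other vertex of the $K$-cycle and has at least one added vertex. It then rejects the $K$-cycle, and all other solutions have value at most $2$.
\end{proof}

The same bound holds for any number of disjoint copies of this graph.

\section{Maximum rejection-proof proposals}\label{sec:max}
We study the counterpart with credits of the MaxRP-KEP mechanism of \citet{blom}. It sees the realized pools and needs no knowledge of their distribution.

\begin{definition}[MaxCRP]
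The MaxCRP mechanism selects a balanced rejection-proof proposal of value $\CRP$.
\end{definition}

\begin{theorem}\label{th:main}
For every $K\ge 2$ there is a constant $C_K$ such that, for every instance with cycles of length at most $K$ and every $\delta$-dispersed ownership, the value of MaxCRP satisfies
\[
 \Ex[\CRP]\ \ge\ \big(1-C_K\,\delta^{1/(7K)}\big)\,\OPT .
\]
\end{theorem}

The proof posts a price for every pair, with total slightly below $\OPT$. Agents keep the pairs that are worth more to them internally and release the rest. If each pair is rarely kept, a fixed optimum survives almost intact and pays for the released pairs. Otherwise we average the internal exchanges that agents choose over the random ownership, and scale them up. This gives a nearly optimal fractional solution in which any two pairs rarely occur together. Such a solution can be rounded, and the collaboration can use it to match the pairs released at slightly lower prices.

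\subsection{Posted prices}
Let $y\in\mathbb{R}^V_{\ge0}$. A solution $I$ is \emph{$y$-optimal} if it consists of internal exchanges and maximizes $w(I)-y(V(I))$ among all such solutions. We call $R=V\setminus V(I)$ its set of \emph{released} pairs.

\begin{lemma}\label{lem:buy}
If $I$ is $y$-optimal and $y(R)\le\beta(R)$, then $\CRP\ge w(I)+\beta(R)$.
\end{lemma}
\begin{proof}
Let $X$ consist of $I$ and an optimal solution on $R$. Let each $e\in I$ pay $w_e$, and put $p^i_a=y(a\cap V^i)$ for all other items. For a rejection strategy $(T,Y)$ of agent $i$, the set $(I\setminus T)\cup Y$ is a solution of internal exchanges. Hence $w(Y)-y(V(Y))\le w(I\cap T)-y(V(I\cap T))$, and
\[
 w(Y)\le w(I\cap T)+y\big(V(Y)\setminus V(I\cap T)\big)\le\sum_{a\in T}p^i_a .
\]
So the proposal is rejection-proof. Its payoffs total $w(I)+y(R)\le w(X)$, and by (F1) we may raise them until it is balanced.
\end{proof}

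For $x\in\mathbb{R}^{\E}_{\ge0}$, write $w(x)=\sum_e w_ex_e$ and $x(v)=\sum_{e\ni v}x_e$. We call $x$ a \emph{fractional solution} if $x(v)\le1$ for all $v$. We call it \emph{$\alpha$-spread} if $\sum_{e\ni u,v}x_e\le\alpha$ for all $u\ne v$.

A \emph{policy} specifies, for each agent $i$ and each $W\subseteq V$, a probability distribution over solutions on $W$. Given the pools, each agent independently draws a solution from its distribution for $W=V^i$. Let $I$ be the union of these solutions. The \emph{marginals} of the policy are $x_e=\Pr[e\in I]$. Two pairs can lie in the same exchange of $I$ only if they have the same owner. Under $\delta$-dispersed ownership the marginals are therefore $\delta$-spread.

We choose prices by duality before the ownership is drawn, as in the ex-ante relaxations of auction theory \citep{alaei}.

\begin{lemma}\label{lem:prices}
For every $B>0$ there are $y\ge0$ with $y(V)=B$ and a policy whose outcome $I$ is almost surely $y$-optimal, such that its marginals $x$ and $\eta=\max_vx(v)$ satisfy
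\begin{enumerate}[label=(\alph*)]
\item $x(v)=\eta$ whenever $y_v>0$;
\item $w(x)\ge\eta B$;
\item if $\eta>0$, then $y_v\le w_{\max}$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Ex[w(I)-y(V(I))]=w(x)-\sum_vy_vx(v)$ is affine in the policy and affine in $y$, and both range over polytopes. Take a saddle point, with the policy maximizing and $y$ minimizing. The maximization separates over agents and pools, so $I$ is almost surely $y$-optimal. Minimality in $y$ gives (a). If $x_e>0$, then $w_e\ge y(e)$, since otherwise deleting $e$ would improve $I$. Hence $w(x)\ge\sum_vy_vx(v)=\eta B$. Finally, if $\eta>0$ and $y_v>0$, then by (a) some $e\ni v$ has $x_e>0$, so $y_v\le w_e$.
\end{proof}

\subsection{Rounding spread solutions}
We need three tools, all proved in Appendix~\ref{app:tools}. For a random set $R\subseteq V$ we write $\pi(U)=\Pr[U\subseteq R]$ and $\pi(v)=\pi(\{v\})$. The first tool moves a spread solution into $R$.

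\begin{lemma}\label{lem:restrict}
Let $x$ be $\alpha$-spread, let $R$ be a random set, and let $0<\kappa\le1$ and $\xi\ge0$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $x(v)\le\pi(v)$ for all $v\in V$, and $\pi(e)\ge\kappa$ for all $e\in\E$;
\item each $e\in\E$ has a set $N(e)\supseteq e$ of at most $K^2$ vertices such that $\pi(e\cup f)\pi(v)\le(1+\xi)\pi(e)\pi(f)$ whenever $v\in e$, $f\in\E$ and $f\cap N(e)=\{v\}$.
\end{enumerate}
Put $\hat x_e=x_e/\pi(e)$ if $e\subseteq R$ and $\hat x_e=0$ otherwise, so that $\Ex[\hat x]=x$. Then there is a random $(\alpha/\kappa)$-spread fractional solution $x'\le\hat x$ with
\[
 \Ex[w(\hat x)-w(x')]\le \frac{K^2\sqrt{\xi+\alpha}}{\kappa}\,w(x).
\]
\end{lemma}

The second tool is a quantitative form of the theorem of \citet{kahn}, proved by the method of \citet{rodl}. We include a proof only to have an explicit rate for arbitrary values.

\begin{lemma}\label{lem:nibble}
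If $\alpha>0$ and $x$ is an $\alpha$-spread fractional solution supported on exchanges inside $U$, then $\beta(U)\ge(1-O(\alpha^{1/(2K)}))\,w(x)$.
\end{lemma}

The third tool says that any few pairs are released almost independently, however complicated the policy is.

\begin{lemma}\label{lem:indep}
Let ownership be $\delta$-dispersed, let $I$ be the outcome of a policy, and let $R=V\setminus V(I)$. Then $\big|\pi(U)-\prod_{v\in U}\pi(v)\big|=O(\delta)$ for all $U\subseteq V$ with $|U|\le2K$.
\end{lemma}

\subsection{Instances without heavy exchanges}
\begin{lemma}\label{lem:light}
Let $\gamma>0$ be sufficiently small in terms of $K$. If ownership is $2\gamma^{7K}$-dispersed and $w_{\max}\le K\gamma^{K+3}\OPT$, then $\Ex[\CRP]\ge(1-O(\gamma))\OPT$.
\end{lemma}
\begin{proof}
We may assume $\OPT>0$. For $j=1,2$, apply Lemma~\ref{lem:prices} with $B_j=(1-j\gamma)\OPT$. This gives prices $y^j$, an outcome $I_j$ with released set $R_j$, marginals $x^j$ and a number $\eta_j$.

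\medskip\noindent\emph{Case 1: $\eta_j\le\gamma^2$ for some $j$.}
Each exchange of a fixed optimum lies inside $R_j$ with probability at least $1-K\gamma^2$. So the nonnegative variable $\OPT-\beta(R_j)$ has mean at most $K\gamma^2\OPT$. By Markov's inequality, with probability at least $1-K\gamma$ we have $\beta(R_j)\ge(1-\gamma)\OPT\ge y^j(R_j)$. Lemma~\ref{lem:buy} then gives $\CRP\ge(1-\gamma)\OPT$.

\medskip\noindent\emph{Case 2: $\eta_2\ge1-\gamma$.}
By (F2), $\Ex[\CRP]\ge w(x^2)\ge\eta_2B_2\ge(1-3\gamma)\OPT$.

\medskip\noindent\emph{Case 3: $\eta_1,\eta_2>\gamma^2$ and $s:=1-\eta_2>\gamma$.}
We post the prices $y=y^2$, and match the set $R=R_2$ using the vector
\[
 z=\frac{sB_1}{w(x^1)}\,x^1\ \le\ \frac{s}{\eta_1}\,x^1 .
\]
It has $w(z)=sB_1$ and $z(v)\le s\le\pi(v)$ for all $v$, and it is $2\gamma^{7K-2}$-spread. By Lemma~\ref{lem:indep}, every exchange has $\pi(e)\ge\kappa:=\gamma^K/2$. The same lemma gives $\xi=O(\gamma^{7K}/\kappa^2)=O(\gamma^{5K})$ such that
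\begin{align}
 \pi(e\cup f)\pi(v)&\le(1+\xi)\pi(e)\pi(f)&&\text{if }e\cap f=\{v\},\label{eq:one}\\
 \pi(e\cup f)&\le(1+\xi)\pi(e)\pi(f)&&\text{if }e\cap f=\emptyset.\label{eq:none}
\end{align}
By \eqref{eq:one}, Lemma~\ref{lem:restrict} applies to $z$ with $N(e)=e$. It yields an $O(\gamma^{6K-2})$-spread fractional solution $z'\le\hat z$ inside $R$ with
\begin{equation}\label{eq:trunc}
 \Ex[w(\hat z)-w(z')]=O(\gamma^{3K/2})\,sB_1=O(\gamma^3)\,sB_1 .
\end{equation}

Next we bound two variances. The variable $w(\hat z)$ has mean $sB_1$, and
\[
 \Var w(\hat z)=\sum_{e,f}w_ez_e\,w_fz_f\Big(\frac{\pi(e\cup f)}{\pi(e)\pi(f)}-1\Big).
\]
For disjoint $e,f$ the bracket is at most $\xi$ by \eqref{eq:none}. Otherwise it is at most $1/\kappa$, and the exchanges $f$ meeting a given $e$ have $\sum_f z_f\le Ks$. Thus
\begin{equation}\label{eq:var1}
 \Var w(\hat z)\le\xi\,(sB_1)^2+\frac{Ks\,w_{\max}}{\kappa}\,sB_1=O(\gamma^3)\,(sB_1)^2 .
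\end{equation}
By Lemma~\ref{lem:prices}(a), $\pi(v)=s$ whenever $y_v>0$, so $y(R)$ has mean $sB_2$. Lemmas~\ref{lem:prices}(c) and~\ref{lem:indep} give
\begin{equation}\label{eq:var2}
 \Var y(R)\le w_{\max}\,sB_2+O(\gamma^{7K})\,B_2^2=O(\gamma^3)\,(sB_2)^2 .
\end{equation}

Apply Markov's inequality to \eqref{eq:trunc} and Chebyshev's inequality to \eqref{eq:var1} and \eqref{eq:var2}, each with relative deviation $\gamma/8$. With probability $1-O(\gamma)$ we obtain
\[
 w(z')\ge(1-\gamma/4)\,sB_1\qquad\text{and}\qquad y(R)\le(1+\gamma/4)\,sB_2 .
\]
Rounding $z'$ by Lemma~\ref{lem:nibble} loses a fraction $O(\gamma^2)\le\gamma/4$ of its value. On this event, therefore,
\[
 \beta(R)\ge(1-\gamma/2)\,sB_1\ge(1-\tfrac32\gamma)\,s\,\OPT\ge(1+\gamma/4)\,sB_2\ge y(R),
\]
and Lemma~\ref{lem:buy} gives $\CRP\ge w(I_2)+(1-\frac32\gamma)s\,\OPT$. Outside the event we still have $\CRP\ge w(I_2)$ by (F2). Since $\Ex[w(I_2)]\ge\eta_2B_2$ and $\eta_2+s=1$, the lemma follows.
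\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Put $\gamma=\delta^{1/(7K)}$ and $\zeta=\gamma^{K+4}$. We may assume that $\OPT>0$ and, by taking $C_K$ large, that $\gamma$ is small. Fix an optimum $X$. Let $H$ be the set of its exchanges with $w_e>\zeta\,\OPT$, and let $Z=V(H)$. Then $|Z|\le K/\zeta$. Let $J$ be the set of agents that own a vertex of $Z$. By (F3) we can treat $J$ and the other agents separately.

\medskip\noindent\emph{The agents in $J$.}
The vertices of $Z$ have distinct owners except with probability $|Z|^2\delta=O(\gamma^{5K-8})=O(\gamma)$. Suppose that they do. Then $J$ splits into groups $J_e$, consisting of the owners of $e\in H$. We claim that $J_e$ has a balanced rejection-proof proposal of value at least $w_e$. If $\sum_{i\in J_e}\beta(V^i)\ge w_e$, this follows from (F2). Otherwise, propose $e$ together with an optimal solution on each $V^i\setminus e$. Divide $w_e$ into payoffs $p^i_e\ge\beta(V^i)$, and use no other credits. An agent that rejects $e$ gives up at least $\beta(V^i)$, and an agent that keeps $e$ cannot improve on $V^i\setminus e$. This proves the claim, so $J$ contributes at least $(1-O(\gamma))w(H)$ in expectation.

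\medskip\noindent\emph{The other agents.}
Let $V'$ be the union of their pools. Given the owners of $Z$, a vertex outside $Z$ misses $V'$ with probability at most $K\delta/\zeta$, which is $O(\gamma)$ and at most $1/2$. Hence $\Ex[\beta(V')]\ge(1-O(\gamma))\,w(X\setminus H)$.

Now condition on $J$ and its pools. The owners in $V'$ remain independent, and they are $2\delta$-dispersed. An exchange inside $V'$ meets at most $K$ exchanges of $X$, none of them in $H$. By optimality of $X$, its value is at most $K\zeta\,\OPT$. If $\beta(V')\ge\gamma\,\OPT$, this is at most $K\gamma^{K+3}\beta(V')$, and Lemma~\ref{lem:light} applies to the instance on $V'$. Its conditional expected contribution is then at least $\beta(V')-O(\gamma)\OPT$. The same bound is trivial if $\beta(V')<\gamma\,\OPT$. Adding the two contributions proves the theorem. \qed

\section{Local credits for a social optimum}\label{sec:local}
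The proposals above may pay for unmatched pairs and may move credit from one exchange to another. If approximate rejection-proofness suffices, neither is needed, and the collaboration can keep whichever optimum it already uses. Independence of the owners is not needed either.

\begin{theorem}\label{th:local}
Fix an instance with cycles of length at most $K$ and a solution $X$ of value $\OPT$. Let ownership be random, such that any two distinct pairs have the same owner with probability at most $\delta>0$. Then there is a vector $y\ge0$, not depending on the realized pools, such that the payoffs $p^i_a=y(a\cap V^i)$ always form a local proposal, and
\[
 \Ex\Big[\sum_{i\in\P}g^i(X,p)\Big]=O\big(\delta^{1/(3K)}\big)\,\OPT .
\]
\end{theorem}
\begin{proof}
Let $Q$ be the polytope of vectors $y\ge0$ that vanish outside $V(X)$ and have $y(e)=w_e$ for all $e\in X$. Every $y\in Q$ gives a local proposal, in which a rejection strategy $(T,Y)$ gains at most $w(Y)-y(V(Y))$. The expected total gain is thus at most the maximum of $w(x)-\sum_vy_vx(v)$ over the marginals $x$ of policies. By the minimax theorem it suffices to bound, for each such $x$, the quantity
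\[
 \min_{y\in Q}\Big(w(x)-\sum_vy_vx(v)\Big)=w(x)-\sum_{e\in X}q_ew_e,\qquad\text{where } q_e=\max_{v\in e}x(v).
\]
Note that $x$ is $\delta$-spread and $w(x)\le\OPT$. We may therefore assume that $\gamma=\delta^{1/(3K)}$ is small.

Delete each $e\in X$ independently with probability $\max\{q_e,\gamma\}$, and let $R$ be the set of pairs that are then unmatched. We have $x(v)\le\pi(v)$ for all $v$ and $\pi(f)\ge\gamma^K$ for all $f\in\E$. Let $N(f)$ be the union of the items of $X$ that meet $f$. If $v\in f$ and $f'\cap N(f)=\{v\}$, then the only item meeting both $f$ and $f'$ is that of $v$, so $\pi(f\cup f')\pi(v)=\pi(f)\pi(f')$.

Lemma~\ref{lem:restrict} with $\xi=0$ now gives a $\gamma^{2K}$-spread fractional solution inside $R$, of expected value at least $(1-K^2\gamma^{K/2})w(x)$. By Lemma~\ref{lem:nibble}, $\Ex[\beta(R)]\ge w(x)-O(\gamma)\OPT$. Combining a best solution on $R$ with the surviving part of $X$ yields
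\[
 \OPT\ \ge\ \sum_{e\in X}(1-q_e-\gamma)w_e+w(x)-O(\gamma)\OPT .
\]
As $w(X)=\OPT$, we get $w(x)-\sum_{e\in X}q_ew_e\le O(\gamma)\OPT$.
\end{proof}

\section{Equal split under arbitrary ownership}\label{sec:equal}
We now let the pools be arbitrary, and describe a mechanism that solves just one ordinary weighted KEP. Let $r_e$ be the number of agents involved in exchange $e$.

\begin{definition}[EqualSplit]
The EqualSplit mechanism selects a solution $X$ maximizing $\Phi(X)=\sum_{e\in X}w_e/r_e$. It pays $w_e/r_e$ to each agent involved in $e\in X$, and nothing for unmatched pairs.
\end{definition}

\begin{theorem}\label{th:equal}
The proposal of EqualSplit is local and rejection-proof, and has value at least $\OPT/\min\{m,K\}$.
\end{theorem}
\begin{proof}
Locality is clear. For rejection-proofness we use $\Phi$ as a potential in the sense of \citet{monderer}. The gain of a rejection strategy $(T,Y)$ equals $\Phi((X\setminus T)\cup Y)-\Phi(X)$, which is at most $0$. Finally, for an optimum $X^*$ we have $w(X)\ge\Phi(X)\ge\Phi(X^*)\ge\OPT/\min\{m,K\}$.
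\end{proof}

Two agents thus always obtain half of the optimum. Without credits they may obtain only a fraction $2/K$, as one sees by lengthening the blue part of Figure~\ref{fig:example}. Giving the blue transplants large values makes that fraction arbitrarily small.

One might expect credits tailored to the instance to have a better guarantee than a fixed split. In terms of $m$ alone, they do not.

\begin{theorem}\label{th:lower}
For all $m\ge2$ and $\varepsilon>0$ there is an instance with $m$ agents, unit values and a prescribed list $\E$ of usable cycles, in which $\CRP\le(1/m+\varepsilon)\OPT$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its cycles are long, with lengths depending on $m$ and $\varepsilon$. The next example shows that already for $K=3$, the randomness in Theorem~\ref{th:main} cannot be replaced by the assumption that agents are small and numerous.

\begin{proposition}\label{prop:ring}
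Let $K=3$, with unit values and all cycles of length at most $3$ usable. There are instances with arbitrarily many agents, each owning at most five pairs, in which $\CRP=\sum_i\beta(V^i)=\frac{18}{19}\OPT$.
\end{proposition}
\begin{proof}
Two agents own pentagons $a_1,\dots,a_5$ and $b_1,\dots,b_5$, in which cyclically consecutive vertices form 2-cycles. Five further agents each own a 2-cycle $(c_k,d_k)$, with $k$ taken modulo $5$. Add the five disjoint triangles $(d_k,t_k,c_{k+1})$, where $(t_1,\dots,t_5)=(a_1,a_2,a_3,b_1,b_2)$. A shared cycle of length at most $3$ has two consecutive arcs that run between agents, so it is one of these triangles. There are $20$ pairs, and $\sum_i\beta(V^i)=18$.

A solution without triangles misses a vertex of each pentagon. If a solution uses some but not all triangles, then at least two of the five small agents have an unmatched pair. A solution with all five triangles misses one of $b_3,b_4,b_5$. Hence the optimum is $19$. In every optimum, each pentagon has three consecutive vertices in three different items, and its other two vertices form a 2-cycle.

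Let $p_1,p_2,p_3$ and $p_4$ be the payoffs of a pentagon's owner for these four items, in this order. Rejection-proofness requires
\[
 p_1+p_2\ge2,\qquad p_2+p_3\ge2,\qquad p_1+p_3+p_4\ge4,\qquad p_4\ge2 .
\]
Summing shows that this agent receives at least $5$. By (F4) each small agent receives at least $2$. So an optimum needs payoffs of at least $20$, and its credits have a positive sum. Any other solution has value at most $18$ and needs payoffs of at least $18$, so its credits have a nonnegative sum.

Take any number of disjoint copies, each with its own agents. A balanced rejection-proof proposal cannot be optimal in any copy, and (F2) gives the matching lower bound.
\end{proof}

\section{Discussion}\label{sec:disc}
How much credits can do depends on how the pairs are divided over the agents. In the worst case, with unrestricted lists of cycles, rejection-proofness costs a factor $m$ even with credits, and this grows with the number of agents. Under uniformly random ownership and a fixed cycle bound, the cost tends to zero as the number of agents grows, on every graph. Propositions~\ref{prop:nocredit} and~\ref{prop:ring} show that both the credits and the randomness are needed for this.

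Theorem~\ref{th:main} is an asymptotic statement. We have not optimized its exponent, and it gives no useful bound for a handful of countries. We also give no efficient algorithm for MaxCRP. We assumed throughout that a credit is worth one unit of transplant value, and did not model how it is redeemed. The positive results use only that exchanges are sets of between $2$ and $K$ vertices, fixed independently of ownership. They therefore extend to bounded chains that may cross between agents and are accepted or rejected as a whole. Theorems~\ref{th:main} and~\ref{th:local} do not cover chains that must remain internal.

We leave two questions open. The first is whether Theorem~\ref{th:main} holds for local proposals. Theorem~\ref{th:local} does not imply this, since one rejection frees pairs of other agents and may provoke further rejections. The second is the exact worst-case cost for $K=3$ and unit values, which our results place between the factors $19/18$ and $3$.

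\appendix
\section{Proofs of Lemmas~\ref{lem:restrict}, \ref{lem:nibble} and~\ref{lem:indep}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Fix a vertex $v$ that lies in some exchange, so that $\pi(v)\ge\kappa$. Conditional on $v\in R$, the variable $\hat x(v)$ has mean $\mu=x(v)/\pi(v)\le1$ and second moment
\[
 \sum_{e,f\ni v}x_ex_f\,\frac{\pi(e\cup f)}{\pi(v)\pi(e)\pi(f)} .
\]
By (b), the terms with $f\cap N(e)=\{v\}$ sum to at most $(1+\xi)\mu^2$. For fixed $e$, each remaining $f$ contains $v$ and another vertex of $N(e)$, so these $f$ have $\sum_fx_f\le K^2\alpha$. Each of their terms is at most $x_ex_f/(\pi(v)\kappa)$. The conditional variance is therefore at most $\xi+K^2\alpha/\kappa$.

Let $D_v=\max\{\hat x(v)-1,0\}$. For $e\ni v$, the event $e\subseteq R$ implies $v\in R$ and has probability at least $\kappa$. Hence
\[
 \Ex[D_v\mid e\subseteq R]^2\le\Ex\big[(\hat x(v)-\mu)^2\mid e\subseteq R\big]\le\frac{\xi+K^2\alpha/\kappa}{\kappa}\le\frac{K^2(\xi+\alpha)}{\kappa^2}.
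\]
Define $x'_e=\hat x_e/(1+\max_{v\in e}D_v)$. This is a fractional solution, and it is $(\alpha/\kappa)$-spread because $x'\le x/\kappa$. Moreover $\hat x_e-x'_e\le\hat x_e\sum_{v\in e}D_v$, and $\Ex[\hat x_eD_v]=x_e\,\Ex[D_v\mid e\subseteq R]$. Multiplying by $w_e$ and summing over $e$ gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nibble}]
Let $h(\alpha)$ be the least number in $[0,1]$ such that $\beta(U)\ge(1-h(\alpha))w(x)$ for all instances with cycle bound $K$ and all $U$ and $x$ as in the statement. We derive a recursion for $h$.

Let $\alpha<1$ and $\theta=\alpha^{1/4}$, and assume without loss of generality that $U=V$. Sample each exchange $e$ independently with probability $1-\exp(-\theta x_e)$. Let $M$ be the set of sampled exchanges that meet no other sampled exchange. Then
\[
 \Pr[e\in M]=\big(\exp(\theta x_e)-1\big)\exp\Big(-\theta\sum_{f:\,f\cap e\ne\emptyset}x_f\Big)\ge(\theta-K\theta^2)\,x_e .
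\]
Let $R$ be the set of vertices in no sampled exchange, so that $\pi(W)=\exp(-\theta\sum_{f:\,f\cap W\neq\emptyset}x_f)$. In particular $\pi(v)\ge\exp(-\theta)$ and $\pi(e)\ge\kappa:=\exp(-K\theta)$. If $e\cap f=\{v\}$, then
\[
 \frac{\pi(e\cup f)\pi(v)}{\pi(e)\pi(f)}=\exp(\theta t),
\]
where $t$ is the total $x$-weight of the exchanges that meet both $e$ and $f$ but avoid $v$. Since $x$ is $\alpha$-spread, $t\le K^2\alpha$.

So Lemma~\ref{lem:restrict} applies to $\exp(-\theta)x$ with $N(e)=e$ and $\xi=O(\alpha)$. It gives a fractional solution inside $R$ with expected value at least $(\exp(-\theta)-O(\theta^2))w(x)$. This solution is $\alpha'$-spread for $\alpha'=\alpha\exp((K-1)\theta)$. From $\beta(V)\ge w(M)+\beta(R)$ and $\theta+\exp(-\theta)\ge1$ we obtain
\[
 h(\alpha)\le C_1\theta^2+\exp(-\theta)\,h(\alpha'),
\]
where $C_1$ depends only on $K$.

Put $b=1/(2K)$ and $C=\max\{1,4C_1\}$. We show $h(\alpha)\le C\alpha^b$ by induction on the number of steps $\alpha\mapsto\alpha'$ needed to reach a value of at least $1$. This number is finite, and the claim is trivial for $\alpha\ge1$. For $\alpha<1$, the induction hypothesis and $(K-1)b\le1/2$ give
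\[
 h(\alpha)\le C_1\theta^2+C\alpha^b\exp(-\theta/2)\le C\alpha^b+\theta\big(C_1\theta-C\alpha^b/4\big)\le C\alpha^b ,
\]
where the last step uses $\theta=\alpha^{1/4}\le\alpha^b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
We may assume $2K\delta\le1/2$. The \emph{maximal correlation} of two random variables is the largest correlation between a function of the first and a function of the second, and is $0$ if either variable is constant. We use the following theorem of \citet{witsenhausen}: if the pairs $(A_u,B_u)$ are mutually independent, then the maximal correlation of the vectors $(A_u)_u$ and $(B_u)_u$ equals the largest maximal correlation of a single pair.

Fix an agent $i$ and a set $J$ of at most $2K$ other agents. For $u\notin U$, let $A_u$ indicate $u\in V^i$. Let $B_u$ be the owner of $u$ if that owner is in $J$, and a blank symbol otherwise. Put $\lambda=\Pr[A_u=1]\le\delta$ and $\lambda'=\Pr[B_u\in J]\le2K\delta$. As $A_u$ is binary, for $\lambda>0$ the squared maximal correlation of this pair is
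\[
 \frac{\Var\Ex[A_u\mid B_u]}{\Var A_u}=\frac{\lambda\lambda'}{(1-\lambda)(1-\lambda')}=O(\delta^2).
\]
So a $[0,1]$-valued function of $V^i\setminus U$ and a $[0,1]$-valued function of $(V^j\setminus U)_{j\in J}$ have covariance $O(\delta)$ in absolute value.

For $v\in U$ and $W\subseteq V\setminus U$, let $F_{v,i}(W)$ be the probability that agent $i$ leaves $v$ uncovered when its pool is $W\cup\{v\}$. Put $\bar F_{v,i}=\Ex[F_{v,i}(V^i\setminus U)]$. The owner of $v$ has another vertex of $U$ with probability $O(\delta)$, so
\begin{equation}\label{eq:single}
 \pi(v)=\sum_i\Pr[v\in V^i]\,\bar F_{v,i}+O(\delta).
\end{equation}
Let $\sigma\colon U\to\P$ record the owners of $U$. It is injective except with probability $O(\delta)$. Conditional on an injective $\sigma$, the event $U\subseteq R$ has probability
\[
 \Ex\Big[\prod_{v\in U}F_{v,\sigma(v)}\big(V^{\sigma(v)}\setminus U\big)\Big]=\prod_{v\in U}\bar F_{v,\sigma(v)}+O(\delta),
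\]
where we split off one factor at a time using the covariance bound. Averaging over $\sigma$, whose values are independent, gives $\pi(U)=\prod_{v\in U}\sum_i\Pr[v\in V^i]\bar F_{v,i}+O(\delta)$. Now apply \eqref{eq:single}.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Each agent gets a sequence of internal options of decreasing value, and each option that is used destroys a small fraction of the shared cycles. We choose the values so that the surviving shared cycles can never compensate all agents for their next options.

\subsection*{The instance}
Fix a rational $c>1/m$ and integers $q\ge2$ and $n\ge1$, and put $\varphi=1-1/q$. A \emph{level} is a pair $\ell=(i,j)$ with $i\in\P$ and $0\le j<n$. Let $\Omega$ be the set of maps from the levels to $\{1,\dots,q\}$. For each level $\ell=(i,j)$, agent $i$ owns a vertex $v_{\ell,\omega}$ for every $\omega\in\Omega$, and a vertex $u_{\ell,\{b,b'\}}$ for every two-element subset $\{b,b'\}$ of $\{1,\dots,2q\}$. There are two kinds of exchanges.

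\medskip\noindent\textbf{Shared exchanges:} for each $\omega\in\Omega$, the vertices $v_{\ell,\omega}$ over all levels $\ell$ form an exchange of value $1/|\Omega|$. These exchanges are disjoint, so $\OPT\ge1$.

\medskip\noindent\textbf{Options:} for each level $\ell=(i,j)$, each $k\in\{1,\dots,q\}$ and each $b\in\{1,\dots,2q\}$, the set
\[
 \{v_{\ell,\omega}:\omega(\ell)=k\}\ \cup\ \{u_{\ell,\{b,b'\}}:b'\ne b\}
\]
is an internal exchange of agent $i$ of value $c\varphi^{mj}/q$. Any two of the $2q^2$ options of a level intersect, and no vertex lies in more than $2q$ of them. Options of different levels are disjoint.

\medskip
To obtain unit values, scale the values so that each is an integer at least as large as the size of its exchange. Then pad each exchange to that size with new private vertices, owned by an agent already involved in it. The intersection properties above are unaffected. Order each exchange cyclically, let $G$ be the union of these cycles, and let $\E$ consist of exactly these cycles. Below we work with the values before scaling.

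\subsection*{Balanced rejection-proof proposals}
Let $(X,p)$ be balanced and rejection-proof. Let $n_i$ be the number of options of agent $i$ in $X$, and let $S$ be the total value of the shared exchanges in $X$. The options in $X$ belong to distinct levels, and each of them excludes one of the $q$ values of $\omega(\ell)$ at its level. Hence
\begin{equation}\label{eq:survive}
 S\le\varphi^{\sum_in_i}.
\end{equation}
Let $P_i$ be the total payoff of agent $i$ for shared exchanges and unmatched pairs. By (F4), internal exchanges pay at least their value, so balance gives $\sum_iP_i\le S$.

Suppose that $n_i<n$ for every $i$. Then agent $i$ has a level $(i,j)$ with $j\le n_i$ from which $X$ contains no option. Every item of $X$ that meets an option of this level is a shared exchange or an unmatched pair. Such an item has only one vertex in the options of this level, so it meets at most $2q$ of them. The agent can perform any one of these options by rejecting the items that meet it. We sum the resulting $2q^2$ inequalities and use that payoffs are nonnegative. This gives $2qP_i\ge2q^2\cdot c\varphi^{mj}/q$, and so $P_i\ge c\varphi^{mn_i}$. By the inequality of arithmetic and geometric means,
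\[
 S\ \ge\ c\sum_i\varphi^{mn_i}\ \ge\ cm\,\varphi^{\sum_in_i}\ >\ \varphi^{\sum_in_i},
\]
contradicting \eqref{eq:survive}.

So $n_i=n$ for some $i$, and \eqref{eq:survive} gives $S\le\varphi^n$. As $X$ has at most one option per level,
\[
 w(X)\ \le\ \varphi^n+m\sum_{j\ge0}\frac{c\varphi^{mj}}{q}\ =\ \varphi^n+\frac{cm}{q(1-\varphi^m)} .
\]
Since $q(1-\varphi^m)\to m$ as $q\to\infty$, the right-hand side is at most $1/m+\varepsilon$ if we choose first $c$ close to $1/m$, then $q$ large, and then $n$ large. \qed

\end{document}
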